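\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wg}{\operatorname{Wg}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{The average state of homogeneous random matrix product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix product state built by repeating one Haar-distributed unitary looks completely mixed on small subsystems when its rank $\chi$ is large. Its average state is nevertheless not the microcanonical one, because all sites share the same randomness. We ask how large the rank must be before no measurement on the whole chain, chosen without knowledge of the unitary, can reveal this. For a long ring of $N$ sites, with fixed local dimension and $\chi$ at most polynomial in $N$, we prove that the trace distance between the average state and the completely mixed state of zero momentum is of order $\min(1,N^{2}/\chi^{2})$. The same estimate holds for any fixed number $k$ of copies, compared with copies of a uniformly random state of zero momentum. The ensemble is thus asymptotically a $k$-design on that sector if and only if $\chi/N\to\infty$. When $\chi/N\to0$, one copy is recognized almost with certainty by exchanging blocks of unequal length. We also find the exact limit of the mean squared overlap when $N/\chi$ tends to a small constant.
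\end{abstract}

\maketitle

\section{Introduction}

A pure state can stand in for a statistical ensemble if two things are true. Expectation values must fluctuate little from one state to another, and their mean must be the one predicted by the ensemble. For states drawn uniformly from a subspace, the first property is the content of the typicality theorems \cite{PSW,GLTZ}, while the second follows at once from symmetry. For a smaller and more physical family of states the symmetry is lost, and the average state becomes a problem of its own.

Garnerone, de Oliveira and Zanardi \cite{GOZ} introduced random matrix product states (RMPS) as such a family. In their homogeneous ensemble a single random unitary generates all $N$ sites. They showed that local observables concentrate when the rank $\chi$ grows faster than $N^{2}$, and their simulations suggested that a linear growth is enough. They also observed on four qubits that the average state is not completely mixed, and left its characterization open. If the unitaries at different sites are independent, the average is completely mixed for every $\chi$ \cite{GOHZ}, so the effect is due to the repetition.

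Much of the later work concerns independent unitaries, for which averages can be taken site by site \cite{HBRE,LDT}. There, numerical frame potentials indicate that the moments approach those of a uniformly random state when $\chi\gg\sqrt N$ \cite{LDT}. For the homogeneous ensemble, Collins, Gonz\'alez-Guill\'en and P\'erez-Garc\'{\i}a proved that short blocks are nearly completely mixed when $\chi\geq N^{5}$ \cite{CGP}. Infinite chains and spectral gaps were treated for large local dimension in \cite{GJN,LP}. Since the state of a block has rank at most $\chi^{2}$, a single realization can be nearly mixed in trace norm only on $O(\log\chi)$ sites. In the opposite direction, counting parameters shows that homogeneous MPS with $\chi\ll\sqrt{N/\log N}$ span a vanishing fraction of the translation invariant states \cite{NV}. A count of this kind was recently used to show that the completely mixed state of zero momentum is long-range entangled \cite{TGZ}.

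These results leave open whether an observer who holds the entire chain, but does not know the unitary, can tell a homogeneous RMPS from a uniformly random translation invariant state. We answer this question for periodic chains of fixed local dimension and polynomially bounded rank. We shall prove that the threshold lies at $\chi$ of order $N$. Far above it, no measurement on a fixed number of copies sees a difference. Far below it, one copy suffices. The mechanism is that there are about $N^{4}$ ways of exchanging two blocks of the chain. These exchanges are nearly orthogonal as operators, and each leaves an overlap of about $\chi^{-2}$ or more with the original state. Together they give a signal-to-noise ratio $N^{2}/\chi^{2}$. The main work is to show that no other measurement does better by more than a constant factor.

\section{Homogeneous random matrix product states}

Let $U$ be a Haar-distributed unitary on $\mathbb{C}^{D}\otimes\mathbb{C}^{\chi}$, and let $A^{i}_{ab}=\langle i,a|U|0,b\rangle$, so that $\sum_{i}A^{i\dagger}A^{i}=\mathbb{I}$. The homogeneous RMPS with periodic boundary conditions \cite{GOZ} is
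\[
|\psi\rangle=\sum_{i_{1},\dots,i_{N}}\Tr\left(A^{i_{N}}\cdots A^{i_{1}}\right)|i_{1}\cdots i_{N}\rangle .
\]
It is almost surely nonzero, and we denote the normalized vector by $|\hat\psi\rangle$. It belongs to the space $\mathcal{H}_{0}$ of vectors fixed by the cyclic shift, which has dimension at least $D^{N}/N$.

The average of $k$ copies of a uniformly random unit vector of $\mathcal{H}_{0}$ is the completely mixed state $\omega_{k}$ on the symmetric subspace of $\mathcal{H}_{0}^{\otimes k}$. In particular, $\omega_{1}$ is the microcanonical state of zero momentum. With a bar for the average over $U$, our object of study is
\[
\Delta_{k}\equiv\Big\Vert\,\overline{(|\hat\psi\rangle\langle\hat\psi|)^{\otimes k}}-\omega_{k}\Big\Vert_{1}.
\]
The best measurement on $k$ copies identifies the ensemble with probability $1/2+\Delta_{k}/4$, and $\Delta_{1}\leq\Delta_{k}\leq2$. An ensemble with small $\Delta_{k}$ is called an approximate $k$-design.

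Throughout, $D\geq2$ and $\zeta\geq1$ are fixed, and
\begin{equation}
\chi\leq N^{\zeta},\qquad N\geq N_{0}(D,\zeta).\label{eq:regime}
\end{equation}
The positive constants $c$ and $C$ depend only on $D$ and may change from line to line. A quantity is \emph{negligible} if it decays faster than every power of $N$. The sign $\simeq$ means equality up to a negligible term, measured in trace norm for states.

Small ranks are settled by the counting argument of \cite{NV}. The amplitudes of $|\psi\rangle$ are polynomials of degree $N$ in $D\chi^{2}$ variables, so all these vectors lie in one subspace of dimension at most $(N+1)^{D\chi^{2}}$. For $\chi<N^{1/3}$, projecting on it gives $\Delta_{1}\simeq2$. This implies all our bounds on $\Delta_{k}$ for RMPS in that range, and we assume $\chi\geq N^{1/3}$ in deriving them.

Correlations along the chain are governed by the channel $\E(X)=\sum_{i}A^{i}XA^{i\dagger}$. Let $\Lambda$ be a density matrix fixed by $\E$. In appendix C we show, for every $D\geq2$, that
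\begin{equation}
\Vert\E^{\ell}(X)-\Lambda\Tr X\Vert_{1}\leq\delta\Vert X\Vert_{1}\quad\text{for all }X\label{eq:mix}
\end{equation}
holds for all $\ell$ with $\delta=4e^{-c\ell/\log\chi}$, except with probability $e^{-c\chi/\log^{2}\chi}$. We call $U$ \emph{mixing} when this is the case. The squared norm
\[
\langle\psi|\psi\rangle=\sum_{b,b'}\langle b|\E^{N}(|b\rangle\langle b'|)|b'\rangle
\]
is always at most $\chi^{2}$, and $\langle\psi|\psi\rangle\simeq1$ for mixing $U$.

The question is for which growth of $\chi$ the distance $\Delta_{k}$ tends to zero. We give a sufficient condition in the next section and prove its necessity in the one after.

\section{Typicality of the whole chain}

We regard $k$ copies of the chain as $n=kN$ sites on $k$ rings, and let $\gamma\in S_{n}$ send each site to the next one on its ring. For $\pi\in S_{n}$, let $|\pi|$ be $n$ minus the number of cycles, which is the least number of transpositions with product $\pi$. A permutation moves at most $2|\pi|$ sites. Let $P_{\pi}$ carry the content of site $x$ to site $\pi x$. We write $\tr$ for the trace divided by the dimension, and $\Vert X\Vert_{(p)}=(\tr|X|^{p})^{1/p}$. Then
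\begin{equation}
\tr(P_{\pi}^{\dagger}P_{\sigma})=D^{-|\pi^{-1}\sigma|}>0 .\label{eq:gram}
\end{equation}

Our tool is the integration formula for a Haar unitary of size $d\geq n$ \cite{CS},
\begin{equation}
\overline{\prod_{x=1}^{n}U_{u_{x}v_{x}}U^{*}_{u'_{x}v'_{x}}}=\sum_{\pi,\tau\in S_{n}}\Wg(\tau\pi^{-1})\prod_{x}\delta_{u'_{x},u_{\pi x}}\delta_{v'_{x},v_{\tau x}}.\label{eq:wg}
\end{equation}
We combine it with the Jucys--Murphy elements $J_{y}=\sum_{x<y}(x\,y)$. These commute, their symmetric functions are central in the group algebra, and they satisfy \cite{Juc,MN}
\[
\sum_{\sigma}\Wg(\sigma)\,\sigma=\prod_{y=1}^{n}(d+J_{y})^{-1},\qquad\sum_{\sigma}\chi^{n-|\sigma|}\sigma=\prod_{y=1}^{n}(\chi+J_{y}).
\]

The amplitudes of $|\psi\rangle^{\otimes k}$ are $\sum_{a}\prod_{x}A^{i_{x}}_{a_{x}a_{\gamma^{-1}x}}$. Apply (\ref{eq:wg}) with $d=D\chi$. The physical indices produce $P_{\pi}$. The ancilla indices must be constant on the cycles of $\gamma^{-1}\tau\gamma\pi^{-1}$, and each cycle gives a factor $\chi$. The sum over $\tau$ is then the convolution of the two central elements above, evaluated at a commutator of $\pi$ and $\gamma$. Hence
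\begin{equation}
D^{n}\,\overline{(|\psi\rangle\langle\psi|)^{\otimes k}}=\sum_{\pi\in S_{n}}F(\partial\pi)P_{\pi},\qquad\partial\pi\equiv\gamma^{-1}\pi^{-1}\gamma\pi,\label{eq:master}
\end{equation}
where the class function $F$ is defined by
\begin{equation}
\sum_{\sigma}F(\sigma)\,\sigma=\prod_{y=1}^{n}f(J_{y}/\chi),\qquad f(z)=\frac{1+z}{1+z/D}.\label{eq:F}
\end{equation}
We call \emph{bond} $x$ the link from $x$ to $\gamma x$, and say that $\pi$ \emph{cuts} it if $\pi\gamma x\neq\gamma\pi x$. The cuts are exactly the points moved by $\partial\pi$. Being a commutator, $\partial\pi$ is even. Its length is familiar from the theory of sorting by block interchanges \cite{Chr}.

Let $G$ be the group of permutations without cuts, which rotate and permute the rings. Put
\[
Z_{r}=\sum_{|\partial\pi|=r}P_{\pi}.
\]
We need two estimates that remain valid when $n$ is proportional to $\chi$. The first, proved in appendix A, is
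\begin{equation}
|F(\sigma)|\leq C\,(C/\chi)^{|\sigma|}\qquad(n\leq\chi/10).\label{eq:Fbound}
\end{equation}
The second, proved in appendix B, is
\begin{equation}
\Vert Z_{r}\Vert_{(2)}\leq|G|^{1/2}(Cn)^{r}\qquad(r\geq1,\ k\leq N^{\zeta}).\label{eq:Zbound}
\end{equation}
The triangle inequality would give $n^{2r}$ in (\ref{eq:Zbound}). The gain of a square root, uniformly in $r$ and at fixed $D$, is what leads to a linear threshold.

Assume $n\leq c_{0}\chi$, where $c_{0}\leq1/10$ is a sufficiently small constant, depending only on $D$ and fixed from now on. Write the right-hand side of (\ref{eq:master}) as $Z_{0}+R$, and split $R=(F(\mathrm{id})-1)Z_{0}+R'$.

We have $Z_{0}=|G|\,\Pi$, where $\Pi$ projects on the support of $\omega_{k}$. An element of $G$ that moves one site of a ring moves all of them. At most $\binom{k}{j}n^{j}$ elements move $j$ rings, so
\[
1\leq\tr Z_{0}\leq(1+nD^{-N/2})^{k}\simeq1 .
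\]
Thus $D^{-n}Z_{0}\simeq\omega_{k}$, $\tr\Pi\leq2/|G|$ and $\Vert Z_{0}\Vert_{(2)}^{2}\leq2|G|$. Appendix A also gives $|F(\mathrm{id})-1|\leq Cn^{2}/\chi^{2}$.

By the positivity in (\ref{eq:gram}), the norm $\Vert R'\Vert_{(2)}$ can only grow if its coefficients are replaced by upper bounds on their moduli. Therefore
\begin{equation}
\Vert R\Vert_{(2)}\leq C|G|^{1/2}\sum_{r=2,4,\dots}(Cn/\chi)^{r}\leq C|G|^{1/2}\,\frac{n^{2}}{\chi^{2}}.\label{eq:R}
\end{equation}
The coefficient $F(\partial\pi)$ does not change when $\pi$ is multiplied on either side by an element of $G$. Hence $R=\Pi R\Pi$, and the Cauchy--Schwarz inequality gives
\[
\Vert D^{-n}R\Vert_{1}=\Vert R\Vert_{(1)}\leq(\tr\Pi)^{1/2}\Vert R\Vert_{(2)}\leq Cn^{2}/\chi^{2}.
\]

Passing from $\psi$ to $\hat\psi$ changes the average by at most $\overline{|\langle\psi|\psi\rangle^{k}-1|}$ in trace norm. Mixing unitaries contribute a negligible amount. The others contribute at most $\chi^{2k}e^{-c\chi/\log^{2}\chi}$, which is negligible because $k\leq\chi/N$. Finally, if $n>c_{0}\chi$, the trivial bound $\Delta_{k}\leq2$ already has the desired form. We have proved that \emph{under condition (\ref{eq:regime}), for every $k\geq1$,}
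\begin{equation}
\Delta_{k}\leq C\,\frac{k^{2}N^{2}}{\chi^{2}}.\label{eq:upper}
\end{equation}

For $k=2$ this contains both halves of typicality. Let $O$ be any observable of the whole ring with $\Vert O\Vert_{\infty}\leq1$. Testing (\ref{eq:upper}) on two copies of $O-\Tr(\omega_{1}O)$ gives
\[
\overline{\big(\langle\hat\psi|O|\hat\psi\rangle-\Tr(\omega_{1}O)\big)^{2}}\leq4\Delta_{2}+\frac{4}{\dim\mathcal{H}_{0}}\leq C\,\frac{N^{2}}{\chi^{2}}.
\]

The same expansion can be summed exactly in part of the critical window. Let $\psi$ and $\psi'$ be independent RMPS, without normalization. We show in appendix D that \emph{if $N\to\infty$ and $N/\chi\to t$ with $0<t<c_{0}$, then}
\begin{equation}
\frac{D^{N}}{N}\,\overline{|\langle\psi|\psi'\rangle|^{2}}\longrightarrow\frac{\sinh s}{s},\qquad s=\Big(1-\frac{1}{D^{2}}\Big)\frac{t^{2}}{2}.\label{eq:sinh}
\end{equation}
For uniformly random states of $\mathcal{H}_{0}$ the limit is $1$.

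\section{Detection from a single copy}

We first record three facts about subsystems and permutations.

(i) If $M$ sites are traced out of $\omega_{1}$, the result is completely mixed up to $2ND^{-M/2}$. Indeed, a nontrivial rotation has no fixed point, so at most $M/2$ of its cycles lie among the traced sites. Its normalized partial trace is then a permutation operator times a factor of at most $D^{-M/2}$. For one ring, the normalized partial trace of $Z_{0}$ is thus within $ND^{-M/2}$ of $\mathbb{I}$ in operator norm.

(ii) Suppose that (\ref{eq:mix}) holds at length $\ell$. It then holds with the same $\delta$ at all greater lengths. For a word $\mathbf{i}$ of length $L$ let $A^{\mathbf{i}}=A^{i_{L}}\cdots A^{i_{1}}$, and define a state by $\langle\mathbf{i}|\rho_{L}|\mathbf{j}\rangle=\Tr(A^{\mathbf{i}}\Lambda A^{\mathbf{j}\dagger})$. The transfer map $X\mapsto\sum\langle\mathbf{j}|O|\mathbf{i}\rangle A^{\mathbf{i}}XA^{\mathbf{j}\dagger}$ of a block observable increases the trace norm by a factor of at most $\Vert O\Vert_{\infty}$. Consider observables of norm at most one on one or two blocks, with all gaps of length at least $\ell$. Replacing the channel across each gap by $X\mapsto\Lambda\Tr X$ gives
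\[
\langle\psi|O|\psi\rangle=\Tr(\rho_{L}O)+O(\chi^{2}\delta),\qquad\langle\psi|O\otimes O'|\psi\rangle=\Tr(\rho_{L}O)\Tr(\rho_{L}O')+O(\chi^{2}\delta).
\]

(iii) Under the same assumption, let $\pi\in S_{N}$ have $b\geq1$ cuts, at mutual distances at least $\ell$. In $\langle\psi|P_{\pi}|\psi\rangle$, the sum over the physical indices of a segment $I$ between consecutive cuts gives $\langle u|\E^{|I|}(|v\rangle\langle v'|)|u'\rangle$. This is within $\delta$ of $\Lambda_{uu'}\delta_{vv'}$, and both numbers have modulus at most one. In the bra, the segment ending at $x$ is followed by the one starting at $\gamma(\partial\pi)x$. The main term is therefore $\sum_{a}\prod_{x}\Lambda_{a_{x}a_{(\partial\pi)x}}$, with the product taken over the cuts, and
\begin{equation}
\Big|\langle\psi|P_{\pi}|\psi\rangle-\prod_{\text{cycles }o\text{ of }\partial\pi}\Tr\Lambda^{\mathrm{length}(o)}\Big|\leq b\chi^{2b}\delta .\label{eq:perm}
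\end{equation}

Given $x_{1}<x_{2}<x_{3}<x_{4}$, the corresponding \emph{block exchange} interchanges the segments $(x_{1},x_{2}]$ and $(x_{3},x_{4}]$, shifting the middle segment as needed. It has $\partial\pi=(x_{1}\,x_{3})(x_{2}\,x_{4})$. By (\ref{eq:perm}) its expectation value is close to $(\Tr\Lambda^{2})^{2}\geq\chi^{-2}$. Homogeneity is essential here, since the three segments are all displaced.

To build a measurement from these exchanges, set
\[
m=\lfloor\min(N,c_{0}\chi)/18\rfloor,\qquad L=9m,\qquad\theta=m^{2}/\chi^{2}.
\]
On a block of $L$ sites, let $Y$ be the sum of $P_{\pi}$ over the $m^{4}$ block exchanges with $(2j-1)m<x_{j}\leq2jm$. Let $X=(Y+Y^{\dagger})/2m^{2}$. Each exchange moves at least $m$ sites, so (\ref{eq:gram}), (ii) and (iii) give
\begin{equation}
\tr X\simeq0,\qquad\Tr(\rho_{L}X)\simeq m^{2}(\Tr\Lambda^{2})^{2}\geq\theta\quad\text{for mixing }U.\label{eq:signal}
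\end{equation}

Next we bound the fourth moment of $X$. Close the block into a ring of $L$ sites, and let $Z_{r}'$ be the part of $Z_{r}$ that fixes site $1$. Since $Z_{r}=\sum_{g\in G}P_{g}Z_{r}'$, Eqs.~(\ref{eq:gram}) and (\ref{eq:Zbound}) give $\Vert Z_{r}'\Vert_{(2)}\leq(CL)^{r}$. Every term $\kappa=\pi^{-1}\pi'$ of $Y^{\dagger}Y$ fixes site $1$ and satisfies
\[
\partial\kappa=\partial\pi'\,\big(\kappa^{-1}(\partial\pi)\kappa\big)^{-1}.
\]
For given $\kappa$, this is a factorization of $\partial\kappa$ into four transpositions, and it determines $\pi$ and $\pi'$.

A permutation of length $r$ has at most $CL^{4-r}$ such factorizations. To see this, undo the four factors one at a time. Exactly $(4-r)/2$ steps merge two cycles, and a fixed point is first touched at such a step. So at most $4-r$ fixed points are involved. It follows that
\begin{equation}
\Vert X\Vert_{(4)}^{2}\leq m^{-4}\Vert Y^{\dagger}Y\Vert_{(2)}\leq Cm^{-4}\sum_{r=0,2,4}L^{4-r}\Vert Z_{r}'\Vert_{(2)}\leq C.\label{eq:fourth}
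\end{equation}

We also need the average $\overline{\rho_{L}}$, taken over mixing unitaries. By (ii), it agrees up to negligible terms with the marginal of the average RMPS, both on the ring of $N$ sites and on a ring of $2L\leq c_{0}\chi$ sites. Apply the previous section to the latter ring, with $k=1$. If $R_{L}$ is the normalized partial trace of $R$, fact (i) gives
\[
\overline{\rho_{L}}\simeq D^{-L}(\mathbb{I}+R_{L}).
\]
For any operator $O$ on the block, $|\tr(R_{L}O)|=|\tr(RO\Pi)|\leq\Vert R\Vert_{(2)}\Vert O\Pi\Vert_{(2)}$. By (i) again, $\Vert O\Pi\Vert_{(2)}^{2}=\tr(Z_{0}O^{\dagger}O)/|G|\leq2\Vert O\Vert_{(2)}^{2}/|G|$. With (\ref{eq:R}) we obtain
\begin{equation}
\Vert R_{L}\Vert_{(2)}\leq C\theta .\label{eq:RL}
\end{equation}

Let $X_{M}$ be obtained from $X$ by setting to zero the eigenvalues of modulus greater than $M$. By (\ref{eq:fourth}), $\Vert X-X_{M}\Vert_{(2)}\leq C/M$. For a large constant $M$, Eqs.~(\ref{eq:signal}) and (\ref{eq:RL}) then give $\tr(R_{L}X_{M})\geq\theta/2$, so that $\Vert R_{L}\Vert_{(1)}\geq\theta/2M$. The marginal of $\omega_{1}$ on the block is completely mixed up to a negligible term. Together with (\ref{eq:upper}), this proves our main result: \emph{under condition (\ref{eq:regime}), for every $k\geq1$,}
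\begin{equation}
c\,\min\Big(1,\frac{N^{2}}{\chi^{2}}\Big)\leq\Delta_{k}\leq C\,\frac{k^{2}N^{2}}{\chi^{2}}.\label{eq:main}
\end{equation}

When $\chi\leq N$ we have $\theta\geq c$, and the measurement can be repeated along the chain. Place $K=\lfloor N/4L\rfloor\geq cN/\chi$ blocks, separated by gaps of length $L$, in one half of the ring. Measure $X$ on each block and compare the mean of the outcomes with $\theta/2$.

In the state $\omega_{1}$ this mean has negligible expectation and variance at most $C/K$. For a mixing RMPS, (ii) and (\ref{eq:signal}) show that its expectation is at least $\theta$ and its variance at most $\Tr(\rho_{L}X^{2})/K$, up to negligible terms. Moreover, $\Tr(\overline{\rho_{L}}X^{2})\leq C$ by (\ref{eq:fourth}) and (\ref{eq:RL}). Chebyshev's inequality bounds both error probabilities by $C/K$. Hence, \emph{under condition (\ref{eq:regime}),}
\begin{equation}
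\Delta_{1}\geq2-C\chi/N,\label{eq:orth}
\end{equation}
the case $\chi>N$ being trivial.

Finally, we ask whether another distribution of the matrices $A^{i}$ could do much better. Take any distribution such that $\sum_{i}A^{i\dagger}A^{i}=\mathbb{I}$ and (\ref{eq:mix}) holds with $\delta=N^{-21}$, at a common length $\ell\geq8\log_{D}N$. Let $h=\lfloor N/5\ell\rfloor$ and $\epsilon^{2}=\chi/h$, and suppose $\epsilon\leq1$. Redefine $Y$ as the sum over the $h^{4}$ block exchanges for which $x_{j}/\ell$ is an integer in $((j-1)h,jh]$. Two distinct exchanges differ on at least $\ell$ sites, so $\tr Y^{\dagger}Y\leq2h^{4}$.

Write $\mathcal{P}=\Tr\Lambda^{2}\geq1/\chi$ and $\lambda=h^{4}\mathcal{P}^{2}$. The product $\pi\pi'^{-1}$ of two exchanges has at most eight cuts, all at multiples of $\ell$, and $\partial(\pi\pi'^{-1})$ is conjugate to $(\partial\pi')^{-1}\partial\pi$. Up to relative errors $O(\chi^{20}\delta)=O(1/N)$, Eq.~(\ref{eq:perm}) gives $\langle\psi|Y|\psi\rangle=\lambda$ and
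\[
\langle\psi|YY^{\dagger}|\psi\rangle=\big[h^{2}(h-1)^{2}\mathcal{P}^{2}+2h^{2}(h-1)\Tr\Lambda^{3}+h^{2}\big]^{2}\leq\lambda^{2}(1+\epsilon^{2})^{4}.
\]
The three terms count pairs of transpositions with zero, one or two common points, as in the variance of the swap estimators of \cite{BOW}. Since $\langle\psi|\psi\rangle=1+O(1/N)$, we get $\Vert Y^{\dagger}\psi/\lambda-\psi\Vert\leq C\epsilon$.

Let $Q$ project on the eigenvalues of $Y^{\dagger}Y$ above $(\epsilon h^{4}/\chi^{2})^{2}$. It does not depend on the $A^{i}$. We have $\Vert(\mathbb{I}-Q)Y^{\dagger}\Vert_{\infty}\leq\epsilon\lambda$, so $\Vert(\mathbb{I}-Q)\psi\Vert\leq C\epsilon$. On the other hand, $\tr Q\leq2\epsilon^{6}$ by Markov's inequality, and $\Tr(\omega_{1}Q)\simeq\tr Q$ by (i). Thus \emph{every such distribution satisfies}
\begin{equation}
\Delta_{1}\geq2-C\ell\chi/N,\label{eq:universal}
\end{equation}
the case $\epsilon>1$ being trivial.

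\section{Conclusions}

For periodic chains of fixed local dimension and polynomially bounded rank, we have determined up to constant factors how far a fixed number of copies of a homogeneous RMPS is from the same number of copies of a uniformly random translation invariant state. A rank growing faster than $N$ is necessary and sufficient for each bounded observable, local or not, to take its microcanonical value with high probability. In particular, the completely mixed state of zero momentum is within $\epsilon$ of a mixture of homogeneous MPS of rank $O(N/\sqrt{\epsilon})$, for any fixed $\epsilon>0$. When $\chi/N\to0$, the average RMPS is instead asymptotically orthogonal to that state. By (\ref{eq:universal}), no ensemble that mixes within a polylogarithmic length can lower the threshold by more than a polylogarithmic factor.

Some questions remain. We do not claim that the factor $k^{2}$ in (\ref{eq:main}) is optimal. We have not computed the limit of $\Delta_{1}$ at a finite ratio $N/\chi$, nor treated open chains. It would also be interesting to know whether slowly mixing matrices can reproduce $\omega_{1}$ with a rank closer to the value $\sqrt{N}$ allowed by parameter counting.

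\appendix
\bigskip

\textbf{APPENDIX A.} Let $F$ be defined as in (\ref{eq:F}) from any series $f(z)=\sum_{j\geq0}f_{j}z^{j}$ with $f_{0}=1$ and $|f_{j}|\leq1$, and let $n\leq\chi/10$. For the function in (\ref{eq:F}), $f_{j}=(1-1/D)(-1/D)^{j-1}$ when $j\geq1$. We prove (\ref{eq:Fbound}) and the bound on $F(\mathrm{id})-1$. We also prove that, for a product $\sigma$ of a fixed number $r\geq0$ of disjoint transpositions,
\begin{equation}
\chi^{r}F(\sigma)=f_{1}^{r}\exp\big(f_{2}n^{2}/2\chi^{2}\big)+O(1/\chi).\label{eq:Fasym}
\end{equation}
We use the expansion in monotone words of \cite{MN}. The uniform Weingarten bounds of \cite{CGP,CM} require $n$ to be at most a smaller power of the dimension.

Expanding the product in (\ref{eq:F}) gives an absolutely convergent sum over words $(x_{1}\,y_{1})\cdots(x_{\ell}\,y_{\ell})$ with $x_{i}<y_{i}$ and $y_{1}\leq\dots\leq y_{\ell}$. A word has weight $\chi^{-\ell}\prod_{y}f_{j(y)}$, where $j(y)$ counts the $y_{i}$ equal to $y$. View the transpositions as the edges of a graph. A word is determined by its subwords on the connected components, and its weight factorizes. So
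\begin{equation}
F(\sigma)=\sum\prod_{B}F^{c}(\sigma|_{B}),\label{eq:cluster}
\end{equation}
where the sum is over all groupings of the cycles of $\sigma$ into blocks $B$. Here $F^{c}$ is the total weight of the connected words, and it equals $1$ on a single point.

The number of words of length $\ell$ with a given product is a class function, because it is a coefficient of the complete symmetric polynomial in the $J_{y}$. The same decomposition shows, by induction on the number of points, that the number of connected words is a class function too.

Consider a block with $v\geq2$ points and $m$ cycles, and put $d=v-m$. When the factors of a connected word are multiplied in turn, at least $v-1$ of them merge two cycles, so at least $m-1$ split one. Hence $\ell=d+2j$ with $j\geq m-1$. There are at most $\binom{\ell+v-2}{\ell}v^{\ell}\leq(4v)^{\ell}$ words of this length. If $m_{i}$ is the number of cycles of length $i$, the conjugacy class has size
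\[
\frac{v!}{\prod_{i}i^{m_{i}}m_{i}!}\geq\frac{v!}{2^{d}\,m!}\geq\Big(\frac{v}{2e}\Big)^{d}.
\]
Each of its elements therefore has at most $(8e)^{d}(4v)^{2j}$ connected words of length $d+2j$. Summing over $j$ and using $(v/m)^{m}\leq e^{d}$, we find
\[
|F^{c}|\leq2\Big(\frac{8e}{\chi}\Big)^{d}\Big(\frac{4v}{\chi}\Big)^{2m-2}\leq\Big(\frac{8e^{3}}{\chi}\Big)^{d}w_{m},
\]
where $w_{1}=1$ and $w_{m}=2(4m/\chi)^{2m-2}$ for $m\geq2$.

There are at most $\binom{n}{m}$ blocks with $m$ cycles. With $z=16en^{2}/\chi^{2}<1/2$,
\[
\binom{n}{m}w_{m}\leq2e\,z^{m-1}(m/n)^{m-2}\qquad(2\leq m\leq n).
\]
Dropping the condition that the blocks with $m\geq2$ be disjoint, we obtain from (\ref{eq:cluster})
\[
|F(\sigma)|\leq\Big(\frac{8e^{3}}{\chi}\Big)^{|\sigma|}\exp\Big[\sum_{m\geq2}\binom{n}{m}w_{m}\Big]\leq\Big(\frac{8e^{3}}{\chi}\Big)^{|\sigma|}e^{4ez}.
\]
This is (\ref{eq:Fbound}). In the same way, $|F(\mathrm{id})-1|\leq e^{4ez}-1\leq Cn^{2}/\chi^{2}$.

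For (\ref{eq:Fasym}), consider the sum of $w_{m}$ over the blocks with $m\geq3$, and the sum over the blocks with $m\geq2$ that contain a prescribed cycle. Each is at most $(2e/n)\sum_{m\geq2}mz^{m-1}=O(1/\chi)$. Up to $O(\chi^{-r-1})$, we may thus keep only the groupings in which each transposition is alone and the fixed points are single or paired. A transposition has $F^{c}=f_{1}/\chi+O(\chi^{-3})$, and a pair of fixed points has $F^{c}=f_{2}/\chi^{2}+O(\chi^{-4})$. The number of ways to choose $j$ pairs is $[1-O(j(j+r)/n)]\,(n^{2}/2)^{j}/j!$. Summing over $j$ gives (\ref{eq:Fasym}).

\smallskip

\textbf{APPENDIX B.} Here we prove (\ref{eq:Zbound}). To a pair $\pi,\sigma$ associate $\alpha=\pi^{-1}\gamma\pi$, $\beta=\sigma^{-1}\gamma\sigma$ and $\kappa=\pi^{-1}\sigma$. Every triple with $\alpha$ conjugate to $\gamma$ and
\begin{equation}
\alpha\kappa=\kappa\beta\label{eq:conj}
\end{equation}
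arises from exactly $|G|$ pairs. By (\ref{eq:gram}), $\Vert Z_{r}\Vert_{(2)}^{2}/|G|$ is the sum of $D^{-|\kappa|}$ over these triples, subject to $|\gamma^{-1}\alpha|=|\gamma^{-1}\beta|=r$.

Let $S$ be the set of sites moved by $\kappa$, so that $|\kappa|\geq|S|/2$. By (\ref{eq:conj}), the value of $\kappa$ at one site determines it on the whole cycle of $\beta$ through that site. These cycles have length $N$, and $\kappa$ is known outside $S$. Given $\alpha$, $\beta$ and $S$, there are therefore at most $n^{|S|/N}\leq D^{|S|/4}$ choices of $\kappa$. Their total weight is at most $q^{|S|}$, where $q=D^{-1/4}$.

Give bond $x$ an $\alpha$-mark if $\alpha x\neq\gamma x$, and a $\beta$-mark if $\beta x\neq\gamma x$. There are at most $2r$ marks of each kind. Once they are placed, $\gamma^{-1}\alpha$ is a permutation of length $r$ of at most $2r$ given points. The number of such permutations is at most the elementary symmetric polynomial $e_{r}(1,\dots,2r-1)\leq(2r^{2})^{r}/r!\leq(2er)^{r}$. The same holds for $\beta$.

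The key point is that marks cannot occur in isolation. Equation (\ref{eq:conj}) has two consequences.

(a) If bond $x$ is unmarked, then $x$ and $\gamma x$ are both in $S$ or both outside $S$. Indeed $\kappa\gamma x=\alpha\kappa x$, and this equals $\gamma x=\alpha x$ exactly when $\kappa x=x$.

(b) If $x$ and $\gamma x$ are outside $S$, then bond $x$ has both marks or none. Indeed $\alpha x=\kappa\beta x$, and $\kappa$ fixes $\gamma x$.

The set $S$ consists of full rings and of maximal strings of $\ell$ consecutive sites, $1\leq\ell<N$, which we call \emph{arcs}. An arc touches $\ell+1$ bonds, and by (a) its first and last bonds are marked. A marked bond with both ends outside $S$ is counted as an arc of length zero, and by (b) it has two marks. Thus every arc has at least two marks, and every mark belongs to exactly one arc or full ring.

Fix $y_{0}\in(0,1]$ with $q(1+y_{0})^{2}\leq q^{1/2}$, and give each mark a weight $y\leq y_{0}$. The total weight of all possible marked arcs is at most
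\[
n\Big[y^{2}+\sum_{\ell\geq1}q^{\ell}(2y+y^{2})^{2}(1+y)^{2\ell-2}\Big]\leq Cny^{2}.
\]
That of all possible marked full rings is at most $kq^{N/2}\leq1$. A choice of $S$ and of the marks is a set of such objects. Hence the sum of $q^{|S|}$ over all choices with at most $4r$ marks is at most $y^{-4r}\exp(Cny^{2}+1)$. We may assume $r\leq n$ and take $y^{2}=y_{0}^{2}r/n$. Then
\[
\Vert Z_{r}\Vert_{(2)}^{2}\leq|G|\,(2er)^{2r}\Big(\frac{n}{y_{0}^{2}r}\Big)^{2r}e^{Cr+1}\leq|G|\,(Cn)^{2r}.
\]

\smallskip

\textbf{APPENDIX C.} We prove the mixing property (\ref{eq:mix}) for large $\chi$. Let $p=\lceil12\log_{D}\chi\rceil$. The main step is the bound
\begin{equation}
\Gamma\equiv\overline{\Vert\E^{p}(|1\rangle\langle2|)\Vert_{2}^{2}}=\sum_{\mathbf{i},\mathbf{j}}\overline{\langle1|A^{\mathbf{j}\dagger}A^{\mathbf{i}}|1\rangle\langle2|A^{\mathbf{i}\dagger}A^{\mathbf{j}}|2\rangle}\leq Cp^{6}/\chi^{3}.\label{eq:Gamma}
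\end{equation}
We organize the average as in \cite{CGP}. Label the factors $A$ by sites $(j,t)$ with $j=1,2$ and $1\leq t\leq p$. Add two sites $(j,0)$, and let $\gamma$ increase $t$ modulo $p+1$. Let $\xi_{t}$ exchange $(1,t)$ and $(2,t)$, and put $\xi=\xi_{1}\cdots\xi_{p}$.

In (\ref{eq:wg}), extend $\pi$ and $\tau$ so that they fix the added sites, and set $\mu=\tau\pi^{-1}$ and $\nu=\gamma^{-1}\tau\gamma\pi^{-1}$. The ancilla index is constant on the cycles of $\nu$ and equals $j$ at $(j,0)$. Therefore
\[
\Gamma={\sum_{\pi,\tau}}'\,W(\mu)\,\chi^{-|\nu|}D^{-|\pi\xi|},\qquad W=(D\chi)^{2p}\Wg,
\]
where the prime requires $(1,0)$ and $(2,0)$ to lie in different cycles of $\nu$. Appendix A applies to $W$, with $f(z)=1/(1+z/D)$.

The product $\nu\mu^{-1}=\gamma^{-1}\tau\gamma\tau^{-1}$ determines $\tau$, because $\tau$ fixes a site on each ring. So at most $(r+1)(2p+2)^{2r}$ terms have $|\mu|+|\nu|=r$. By (\ref{eq:Fbound}), the terms with $r\geq3$ contribute $O(p^{6}/\chi^{3})$. Those with $r\leq2$ and $|\pi\xi|\geq p/4$ contribute $O(D^{-p/4})=O(\chi^{-3})$.

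In the remaining terms, $\tau$ differs from $\xi$ on fewer than $p/2+4$ sites, and it has at most four cuts. On each ring it fixes $(j,0)$ and sends some $(j,t)$ to $(3-j,t)$. Each of these two behaviors propagates across uncut bonds. There are thus exactly two cuts on each ring, and $\tau=\xi_{u}\cdots\xi_{v}$ for some $1\leq u\leq v\leq p$. Then $\nu\mu^{-1}=\xi_{u-1}\xi_{v}$, and each of these two transpositions is a factor of either $\mu$ or $\nu$.

If $u=1$, then $\xi_{0}$ cannot be a factor of $\mu$, and the prime excludes it from $\nu$. If $u>1$, move $\xi_{u-1}$ from $\nu$ to $\mu$. By (\ref{eq:Fasym}) this replaces a factor $1/\chi$ by $-1/(D\chi)$, to leading order. It also lowers $|\pi\xi|$ by one. The terms therefore cancel in pairs, up to $O(\chi^{-3})$ each. There are $O(p^{2})$ of them, and (\ref{eq:Gamma}) follows.

The distribution of the $A^{i}$ is invariant under simultaneous unitary conjugation, and the traceless matrices form an irreducible representation. By Schur's lemma, the restriction $T$ of $\E^{p}$ to traceless matrices has mean squared Hilbert--Schmidt norm $(\chi^{2}-1)\Gamma$. Define
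\[
\eta(U)=\sup\{\Vert\E^{2p}(X)\Vert_{1}:\ \Tr X=0,\ \Vert X\Vert_{1}\leq1\}.
\]
Then $\eta\leq\sqrt{\chi}\,\Vert T\Vert_{2}^{2}$, so $\overline{\eta}\leq Cp^{6}/\sqrt{\chi}\leq1/4$.

Channels contract the trace norm, and replacing $U$ by $U'$ changes $\E$ by at most $2\Vert U-U'\Vert_{2}$ in the induced norm. Hence $\eta$ has Lipschitz constant $4p$. A function on $U(d)$ with Lipschitz constant $K$ exceeds its mean by $\epsilon$ with probability at most $\exp(-d\epsilon^{2}/12K^{2})$ \cite{MM}. So $\eta\leq1/2$, except with probability $e^{-c\chi/p^{2}}$. Applying this repeatedly to $X-\Lambda\Tr X$ gives (\ref{eq:mix}) with $\delta=2^{1-\lfloor\ell/2p\rfloor}$.

\smallskip

\textbf{APPENDIX D.} We prove (\ref{eq:sinh}), with $k=1$ and the notation of appendix B. Put $a=\gamma^{-1}\alpha$ and $b=\gamma^{-1}\beta$. By (\ref{eq:master}),
\[
\frac{D^{N}}{N}\,\overline{|\langle\psi|\psi'\rangle|^{2}}=\sum F(a)F(b)\,D^{-|\kappa|},
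\]
where the sum is over the solutions of $\gamma a\kappa=\kappa\gamma b$ for which $\gamma a$ is a single cycle. By (\ref{eq:Fbound}), (\ref{eq:Zbound}) and the Cauchy--Schwarz inequality, the part with $|a|=r$ and $|b|=r'$ is at most $C(CN/\chi)^{r+r'}$. Since $t<c_{0}$, we may take the limit at fixed $r$ and $r'$.

The terms in which $S$ is the full ring are negligible. Those with $j$ arcs contribute $O(N^{j}\chi^{-r-r'})$, since the sums over the lengths of the arcs converge geometrically, uniformly in $N$. There are at most $2(r+r')$ marks, so only $j=r+r'$ survives. In that case $a$ and $b$ are products of disjoint transpositions, and every arc has exactly two marks.

We claim that the arcs then come in pairs of equal length. Let $x\notin S$ be the first bond of an arc of positive length. By symmetry, assume that its mark is a $\beta$-mark, and put $y=bx$. The equation at $x$ reads $\gamma x=\kappa\gamma y$. So $\gamma y\in S$, and $y$ is the first bond of another arc of positive length. The equation at $y$ now shows that $\kappa$ exchanges $\gamma x$ and $\gamma y$.

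This exchange propagates along the two arcs until it reaches sites $x',y'$ of which one, say $x'$, has a marked bond. Then $\kappa$ fixes $\gamma x'$, and
\[
\gamma ay'=\kappa\gamma bx',\qquad\gamma ax'=\kappa\gamma by'.
\]
If $bx'=x'$, the first equation gives $ay'=x'$. If $ax'=x'$, the second gives $by'=x'$. In either case both arcs end there. The remaining marked bonds are arcs of length zero, and on them the equation reduces to $a=b$, which pairs them too.

A pair of arcs of length $\ell$ thus contributes $\ell$ to $|\kappa|$ and carries two transpositions, $(x\,y)$ and $(\gamma^{\ell}x\,\gamma^{\ell}y)$. For $\ell\geq1$, each can be assigned to $a$ or to $b$. For $\ell=0$, one goes to $a$ and one to $b$. Conversely, every such family of disjoint pairs solves the equation, because the exchange $\kappa_{0}$ of two paired arcs satisfies
\[
\kappa_{0}\gamma\kappa_{0}=\gamma\,(x\,y)(\gamma^{\ell}x\,\gamma^{\ell}y).
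\]

This identity also shows that pairs with both transpositions in $a$ do not affect the cycle type of $\gamma a$. Only the mixed pairs do. If there are $m$ mixed pairs, their transpositions in $a$ form, in the limit, a uniformly random chord diagram with $m$ chords. By the Harer--Zagier formula \cite{HZ}, the fraction of diagrams for which $\gamma a$ is a single cycle is $1/(m+1)$ for even $m$ and zero for odd $m$.

Let $u=t^{2}/2$, and recall that $f_{1}=1-1/D$ and $f_{2}=-f_{1}/D$. A pair has asymptotically $N^{2}/2$ positions. By (\ref{eq:Fasym}), each of its assignments has limiting weight $uf_{1}^{2}D^{-\ell}$, and there is an overall factor $e^{2uf_{2}}$. The pairs assigned entirely to $a$ sum to
\[
\exp\Big(uf_{1}^{2}\sum_{\ell\geq1}D^{-\ell}\Big)=e^{-uf_{2}},
\]
and so do those assigned entirely to $b$. Together they cancel the overall factor. A mixed pair has total weight
\[
uf_{1}^{2}\Big(1+2\sum_{\ell\geq1}D^{-\ell}\Big)=u(1-D^{-2})=s .
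\]
The limit is therefore $\sum_{m\text{ even}}s^{m}/(m+1)!=\sinh(s)/s$. The same function is known from traces of high powers of a single complex Gaussian matrix \cite{KPSS,CFH}.

\end{document}
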